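# RANDOM CRITICS BUY COMPRESSION: A TASK–HORIZON LAW FOR BELLMAN INVERSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A large stochastic world model can be read from very few noisy critics. We study discounted MDPs with $n$ states, horizon $H$, any finite number of actions, and at most $k$ unknown successors per action. For fixed $k$, the optimal $Q$-functions of $O(\log n)$ random rewards, each with normalized error $\delta$, determine every transition row to error $O(H\delta\log^{4k}(eH))$. The logarithmic count, the randomness, and a power of $\log H$ are all necessary. With $o(\log n)$ critics, noise amplification grows with $n$. When $k\ge3$ and $H\ge n$, every deterministic library of fewer than $n/4-1$ rewards fails even without noise. When $k\ge4$, every library of at most $n/40-1$ rewards loses a power of $\log H$ as $H\to\infty$, however it is randomized. If the kernel belongs to a known finite class $\mathcal P$, a single random critic recovers the transition probabilities into all but $O(k\log|\mathcal P|)$ states. The upper bounds rest on a structural fact about every finite MDP: optimal values retain the uniform randomness of the rewards, up to a density factor $O(\log^2(eH))$ per state.

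## 1 INTRODUCTION

An agent trained on several tasks stores information about its environment in its critics. Letcher et al. (2026) extract that information by inverting the Bellman equation, and observe that a handful of tasks can give an accurate model. They prove that $2k-1$ generic rewards identify a kernel with $k$ successors per row from exact values. Learned values are inexact, however, and a generic value matrix may be badly conditioned. How many tasks does stable recovery need, and how accurate must their critics be?

Anonymous (2026) gives a sharp answer for singleton-avoidance tasks. All $n$ of these critics recover any kernel with error $O(nH\delta)$. Deleting a prescribed one raises the error to order $nH^2\delta$, and adaptive acquisition repairs that loss under an overlap assumption. These guarantees require about one solved task per state.

We show that bounded branching permits an exponentially smaller library with nearly the same horizon order. For fixed $k$, $O(\log n)$ random tasks give error $H\delta$ times a power of $\log H$. The bound contains no factor of $n$ and needs no feedback, overlap, or knowledge of the supports. We also show that no small library can remove the logarithmic loss.

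The difficulty is that each reward has its own optimal policy. Under a common policy, values would be linear images of the rewards. Under separate optimization, the linear map depends on the random reward itself, and policy switches can cancel the fluctuations that separate two transition rows. Our upper bound limits this cancellation. We encode the integer part of an optimal value function with little more than $\log\det G$ nats, where $G$ is the Green matrix of its policy. The same determinant is the Jacobian of the map from rewards to values, so the fractional part must remain spread out. Our lower bound builds an MDP in which the cancellation occurs.

## 2 PROTOCOL AND NOISE AMPLIFICATION

**Critic library.** The state space $S$ has $n$ states, each with $A$ actions. The discount is $\gamma\in[0,1)$, and $H=(1-\gamma)^{-1}$. A kernel $P$ is *$k$-branching* if every row $P_{sa}$ has at most $k$ nonzero entries. For a state reward $r$, define
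$$V_r(s)=r(s)+\gamma\max_aQ_r(s,a),\qquad Q_r(s,a)=P_{sa}V_r. \tag{1}$$
A library is a list $r_1,\dots,r_m\in[0,1]^S$, chosen without observing $P$. The decoder receives the rewards and tables $Z_i$ satisfying
$$\|Z_i-Q_{r_i}/H\|_{\max}\le\delta. \tag{2}$$
It sees no transitions. Write $\varepsilon=H\delta$. Logarithms are natural.

The kernel is fixed before a random library is drawn. Our upper bounds allow the errors to depend on the entire library. Our lower bounds need only a map from rewards to noisy tables that is fixed in advance.

**Amplification.** Let $\Gamma_m^{\rm rand}(n,k,H)$ be the infimum of those $\Gamma\ge1$ with the following property. For every $A$ and $\delta>0$, some randomized library and decoder satisfy
$$\Pr\Big[\max_{s,a}\|\widehat P_{sa}-P_{sa}\|_1\le\Gamma H\delta\Big]\ge\frac34 \tag{3}$$
for every $k$-branching kernel and all errors obeying (2). Define $\Gamma_m^{\rm det}$ by requiring a deterministic library. An empty infimum is $\infty$.

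The complete avoidance library gives $\Gamma_n^{\rm det}\le8n$ at every horizon (Anonymous, 2026, Eq. (299)). This is the benchmark for smaller libraries.

## 3 THE TASK–HORIZON LAW

Put
$$\Lambda=100\log^2(eH),\qquad B=\min\{4k\Lambda^{2k},\,16k^2H\}. \tag{4}$$

**Theorem 1 (Task–horizon law).** *Let $n\ge2k+2$, $m\ge1$, and $H\ge2$. There is an absolute $c>0$ such that:*

1. *If $m\ge4k$, then $\Gamma_m^{\rm rand}\le72B\,(en/2k)^{4k/m}$.*
2. *For every $m$, $\Gamma_m^{\rm rand}\ge\frac14\,(n/12k)^{k/(2m)}$.*
3. *If $k\ge3$, $n\ge4m+5$, and $H\ge2m+2$, then $\Gamma_m^{\rm det}=\infty$.*
4. *If $k\ge4$ and $n\ge40m+6$, then $\Gamma_m^{\rm rand}\ge c\,(\log H)^{1/4}/m$.*

For fixed $k$, parts 1 and 2 show that $\Theta(\log n)$ critics are necessary and sufficient for amplification independent of $n$. Parts 1 and 4 identify the horizon cost. For fixed $n,m,k$ with $k\ge4$ and $4k\le m\le(n-6)/40$,
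$$\Gamma_m^{\rm rand}=(\log H)^{\Theta(1)}\qquad(H\to\infty). \tag{5}$$

Table 1: **Compression requires randomness and costs a power of $\log H$.** Here $k\ge4$ is fixed. The middle rows describe large $H$.

| Library | Critics | Amplification |
|---|---|---|
| Any | $o(\log n)$ | Unbounded in $n$ |
| Deterministic | At most $(n-5)/4$ | $\infty$ |
| Best randomized | From $\Theta(\log n)$ to $(n-6)/40$ | $(\log H)^{\Theta(1)}$ |
| Singleton avoidance | $n$ | At most $8n$, for all $H$ |

The second term in (4) covers growing $k$. It gives error $O(k^2H^2\delta)$ from $O(k\log(en/k))$ critics.

## 4 OPTIMAL VALUES RETAIN UNIFORM RANDOMNESS

The following theorem makes no sparsity assumption.

**Theorem 2 (Uniform domination).** *Fix any finite MDP and $\beta\in\mathbb R^S$. Let $r$ be uniform on $\beta+[0,1]^S$. For every $I\subseteq S$, there is a random vector $Y\in\mathbb Z^I$ such that, for all Borel sets $E$,*
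$$\Pr[V_r|_I\in E]\le\Lambda^{|I|}\Pr[Y+U\in E], \tag{6}$$
*where $U$ is uniform on $[0,1]^I$ and independent of $Y$.*

Thus an event that is unlikely for every translate of a uniform vector is also unlikely for the optimal value function. The loss depends only on the horizon and the number of states that the event involves.

**Why the horizon enters logarithmically.** Condition on the rewards outside $I$. The density of $V_r|_I$ is $1/\det G_{II}$, where $G$ is the Green matrix of the current optimal policy. Values can occupy about $H^{|I|}$ unit cells, so counting cells would lose a factor $H$ per state.

Instead we reveal rounded values in layers. Once some values are known, another value is confined to an interval whose length is essentially a hitting time of the revealed set. Random forest roots provide layers for which the product of these hitting times is comparable to $\det G_{II}$, up to logarithmic factors. There are only $O(\log(eH))$ time scales, and hence only that many layers. Appendix A gives the proof.

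**Corollary 1 (Small-ball bound).** *In the setting of Theorem 2, every nonzero row $\xi$ with at most $2k$ nonzero entries satisfies*
$$\Pr\big[|\xi V_r|\le\eta\|\xi\|_1\big]\le B\eta\qquad(\eta>0). \tag{7}$$

## 5 RECOVERY FROM FEW CRITICS

Draw $r_1,\dots,r_m$ independently and uniformly from $[0,1]^S$. From the received tables, form $\widetilde V_i=r_i+\gamma H\max_aZ_i(\cdot,a)$. The residual of a candidate row $p$ is
$$\operatorname{res}_{sa}(p)=\max_i|p\widetilde V_i-HZ_i(s,a)|. \tag{8}$$

**Unknown supports.** Let $\widehat P_{sa}$ minimize (8) over probability rows with at most $k$ nonzero entries. This takes one linear program per candidate support and does not use $\delta$.

**Theorem 3 (Compressed Bellman inversion).** *Let $P$ be $k$-branching, $n\ge2k$, $m\ge4k$, and $0<\alpha<1$. With probability at least $1-\alpha$, simultaneously for all $\delta$ and all tables obeying (2),*
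$$\max_{s,a}\|\widehat P_{sa}-P_{sa}\|_1\le36B\left[\frac1\alpha\binom n{2k}\right]^{2/m}H\delta. \tag{9}$$
*In particular, $m\ge4k\log(en/2k)+2\log(1/\alpha)$ gives error at most $100BH\delta$.*

Taking $\alpha=1/4$ proves part 1 of Theorem 1. The rewards may also be perturbations of prescribed tasks. If $r_i$ is uniform on $\beta_i+[0,\sigma]^S$, positive homogeneity of $V_r$ gives (9) with $\delta/\sigma$ in place of $\delta$.

**One critic for a structured world.** Theorem 3 treats rows separately. A model class links them, and the joint bound (6) then lets different states act as separate tests of one candidate.

**Theorem 4 (One critic suffices).** *Let $\mathcal P$ be a finite class of $k$-branching kernels, and let $\delta>0$. Suppose $P$ is $k$-branching and some member of $\mathcal P$ is within $\delta$ of it in maximum-row $\ell_1$ distance. Let $\widehat P\in\mathcal P$ minimize $\max_{s,a}\operatorname{res}_{sa}(\widehat P_{sa})$. Fix $m\ge1$, $0<\alpha<1$, and $\theta>1$, and put $\tau=10\theta\Lambda^{2k}H\delta$. With probability at least $1-\alpha$, the set*
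$$X=\Big\{x:\max_{s,a}|\widehat P_{sa}(x)-P_{sa}(x)|>\tau\Big\}$$
*satisfies*
$$|X|\le\frac{2k\log(|\mathcal P|/\alpha)}{m\log\theta}. \tag{10}$$

Every row therefore has $\ell_1$ error at most $2k\tau+2P_{sa}(X)$. At $m=1$, a class with description length $o(n/k)$ is recovered outside a vanishing fraction of destinations. The order of (10) is optimal already for deterministic kernels at small noise (Appendix C.1).

**Transfer to control.** If the maximum row error is $\Delta$, the standard simulation bound gives normalized planning loss at most $H\Delta$ for every downstream reward in $[0,1]^S$. Under a row-diameter bound $\kappa<1$, the loss is at most $\Delta/(1-\kappa)$ (Anonymous, 2026, Eq. (74)).

## 6 A LARGE VALUE CAN HIDE A SMALL DIFFERENCE

Parts 2 and 3 of Theorem 1 need only one action. Part 2 counts noisy transcripts. Part 3 builds two sparse chains whose occupation measures agree on every reward of a given library.

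Part 4 uses optimization. Give two states $x_1,x_2$ the same actions, so that
$$V_r(x_1)-V_r(x_2)=r(x_1)-r(x_2).$$
Their actions have geometrically increasing residence times. We arrange that the optimal action reveals the normalized reward difference to resolution $1/R$. The order of magnitude of $V_r(x_1)$, measured from a baseline, then records that difference.

Two further states read this magnitude and produce a large multiple of the recorded difference. A small transition probability into those states cancels the original signal. As a result, two rows with disjoint supports have almost equal critics for most rewards.

The construction uses $O(R^3)$ time scales, which fit within the horizon when $\log H\gtrsim R^4$. Random placement of the states makes it effective against any small library. Appendix C gives the details.

## 7 RELATED WORK AND SCOPE

Value equivalence describes the models that a set of values cannot distinguish (Grimm et al., 2020). Letcher et al. (2026) give generic identification results, and bound stochastic recovery error through the pseudoinverse of the value matrix. Anonymous (2026) controls that conditioning for $n$ or $n-1$ avoidance critics. We use that paper's noise model and residual fit, and the second bound in (4) adapts the positive-weight argument of its Lemma 5. To our knowledge, no a priori conditioning bound was known for recovering a general $k$-branching kernel from $o(n)$ separately optimized critics.

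Rudelson & Vershynin (2015) bound densities of linear images of product measures; Theorem 2 is an analogue for the nonlinear Bellman map. Its proof uses the root distribution of Avena & Gaudillière (2013). Random rewards also appear in smoothed analysis of deterministic games (Loff & Skomra, 2024), where they control action gaps.

The passage from Theorem 2 to recovery follows established ideas: small-ball sparse recovery (Lecué & Mendelson, 2017), counting active constraints (Calafiore & Campi, 2006), and Occam bounds (Blumer et al., 1987). Part 2 of Theorem 1 is a packing argument of the kind used by Do Ba et al. (2010). The successive cuts in part 4 were suggested by the nested convex sets of Bolte et al. (2010).

**Scope.** The exponents $1/4$ and $4k$ behind (5) do not match, and the constants are conservative. Part 4 uses $O(\log H)$ actions and is informative only when $\log H$ is large compared with $m^4$. The decoder of Theorem 3 is polynomial for fixed $k$; Theorem 4 assumes optimization over $\mathcal P$. The upper bounds use independent reward perturbations at all states and do not cover unperturbed goal indicators. We leave open whether adaptively chosen rewards can remove the logarithmic loss.

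## 8 CONCLUSION

With bounded branching, stable Bellman inversion needs logarithmically many random critics, and a single critic recovers most of a structured model. At long horizons, deterministic libraries need linearly many. The cost of compression is a power of $\log H$ in precision, which no small library avoids.

## GUIDE TO THE APPENDICES

Appendix A proves Theorem 2. Appendix B proves Corollary 1 and Theorems 3 and 4. Appendix C proves the three lower bounds of Theorem 1. Auxiliary symbols are local to each proof.

## A PROOF OF UNIFORM DOMINATION

Put $N=|I|$ and $O=S\setminus I$. Condition on $r|_O$. It suffices to construct $Y$ under this conditioning, since (6) is preserved by mixing.

### A.1 ELIMINATION AND THE VALUE DENSITY

For a deterministic stationary policy $\pi$ with transition matrix $P^\pi$, define
$$L=\mathrm{Id}-\gamma P^\pi_{II}-\gamma^2P^\pi_{IO}(\mathrm{Id}-\gamma P^\pi_{OO})^{-1}P^\pi_{OI}.$$
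Then $L^{-1}$ is the $I\times I$ block of $(\mathrm{Id}-\gamma P^\pi)^{-1}$. The matrix $\mathrm{Id}-L$ is nonnegative with row sums at most $\gamma$. Hence every principal block $L_W$ has a nonnegative inverse. It also satisfies $0<\det L_W\le1$, because
$$\log\det L_W=-\sum_{j\ge1}\frac1j\operatorname{tr}\big[(\mathrm{Id}-L_W)^j\big].$$
Set $\det L_\varnothing=1$. Let $h^W=L_W^{-1}\mathbf 1$, extended by zero outside $W$. In particular, $h^I\le H\mathbf1$.

If a vector $D$ obeys $D\le\gamma P^\pi D$ on $O$, then $D_O\le(\mathrm{Id}-\gamma P^\pi_{OO})^{-1}\gamma P^\pi_{OI}D_I$. Consequently,
$$LD_I\le(D-\gamma P^\pi D)_I. \tag{11}$$

The map $r|_I\mapsto V_r|_I$ is injective. Indeed, $V_r|_I$ determines $V_r|_O$ through the Bellman equations on $O$, and (1) then determines $r|_I$. Partition the reward cube according to the first optimal policy in a fixed order. On each part, the map is affine with matrix $L^{-1}$. By change of variables,
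$$\text{the density of }V_r|_I\text{ at the image of }r\text{ is }\det L. \tag{12}$$

### A.2 A VALUE IS LOCATED WITHIN A HITTING TIME

For $W\subseteq I$ and $z\in\mathbb R^{I\setminus W}$, define $\Phi^W(z)\in\mathbb R^S$ as follows. It equals $z$ on $I\setminus W$. Elsewhere it solves the Bellman optimality equations, with reward $\beta$ on $W$ and reward $r$ on $O$. Contraction gives a unique solution. The function $\Phi^W$ does not depend on $r|_I$.

**Lemma 1.** *Let $\pi$ be optimal for $r$, and let $z=\lfloor V_r|_{I\setminus W}\rfloor$. For $s\in W$,*
$$0\le\lfloor V_r(s)\rfloor-\lfloor\Phi^W(z)(s)\rfloor\le h^W(s)+2. \tag{13}$$

*Proof.* Put $D=V_r-\Phi^W(z)$. Monotonicity in rewards and boundary values gives $D\ge0$. Comparing the two Bellman equations at the actions of $\pi$ gives $D\le\gamma P^\pi D$ on $O$ and $D\le\mathbf1+\gamma P^\pi D$ on $W$.

By (11) and $L\mathbf1\ge0$, we have $L(D_I-\mathbf1)\le\mathbf1$ on $W$. On $I\setminus W$ we have $D-\mathbf1\le0$, and the off-diagonal entries of $L$ are nonpositive. Thus $L_W(D_W-\mathbf1)\le\mathbf1$, so $D_W\le\mathbf1+h^W$. Rounding adds at most one. $\square$

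### A.3 RANDOM LAYERS

Fix $\pi$. For $W\subseteq I$ and $q>0$, the principal-minor expansion is
$$\det(q\,\mathrm{Id}+L_W)=\sum_{W'\subseteq W}q^{|W\setminus W'|}\det L_{W'}. \tag{14}$$
A *$q$-thinning* of $W$ is a random subset $W'$ drawn in proportion to these terms. The removed states are the forest roots studied by Avena & Gaudillière (2013). The next lemma is a killed-chain form of their hitting-time estimate.

**Lemma 2.** *For a $q$-thinning $W'$ and every $s\in W$, $\mathbb E\,h^{W'}(s)\le1/q$.*

*Proof.* Replace column $s$ of $q\,\mathrm{Id}+L_W$ by $\mathbf1$, and expand the determinant in the remaining diagonal terms $q$. Cramer's rule on each side gives
$$\det(q\,\mathrm{Id}+L_W)\,\big[(q\,\mathrm{Id}+L_W)^{-1}\mathbf1\big](s)=\sum_{W'\ni s}q^{|W\setminus W'|}\det L_{W'}\,h^{W'}(s).$$
The inverse on the left is nonnegative, and $(q\,\mathrm{Id}+L_W)\mathbf1\ge q\mathbf1$. The bracket is therefore at most $1/q$. $\square$

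Put $J=\lfloor\log H\rfloor$, $M=J+1$, and $q_j=e^j/H$ for $0\le j\le J$. A *layering* is a map $\ell:I\to\{0,\dots,J\}$. Write
$$W_j=\{s:\ell(s)\ge j\},\qquad t_s(\ell)=q_{\ell(s)}\,h^{W_{\ell(s)}}(s).$$

**Lemma 3.** *For every policy,*
$$\sum_\ell\prod_{s\in I}q_{\ell(s)}e^{-t_s(\ell)/M}\ge e^{-2N}\det L. \tag{15}$$

*Proof.* Start from $W_0=I$, and let $W_j$ be a $q_j$-thinning of $W_{j-1}$ for $1\le j\le J$. Let $\mu$ be the resulting law of $\ell$. By (14), the normalizing constant at step $j$ is at least $\det L_{W_{j-1}}$. The determinants telescope:
$$\mu(\ell)\le\frac{\det L_{W_J}}{\det L}\prod_{s:\ell(s)<J}q_{\ell(s)+1}\le\frac{e^N}{\det L}\prod_{s\in I}q_{\ell(s)}.$$
The last step uses $q_{j+1}=eq_j$, $\det L_{W_J}\le1$, and $eq_J\ge1$.

Next, $t_s\le\sum_{j=0}^Jq_jh^{W_j}(s)$. The term $j=0$ is at most one, and Lemma 2 bounds the mean of each other term by one. Hence $\mathbb E_\mu t_s\le M$. By Jensen's inequality, the left side of (15) is at least
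$$e^{-N}\det L\;\mathbb E_\mu\exp\Big(-\sum_st_s/M\Big)\ge e^{-2N}\det L.\qquad\square$$

### A.4 ONE CODE FOR ALL POLICIES

Generate $Y$ as follows. Draw a layering $\ell$ uniformly. Given $\ell$, draw independent integers $G_s\ge0$ with
$$\Pr[G_s=g]=(1-e^{-\theta_s})e^{-\theta_sg},\qquad\theta_s=q_{\ell(s)}/M\le1.$$
For $j=0,\dots,J$ in order, and each $s$ with $\ell(s)=j$, set
$$Y_s=\lfloor\Phi^{W_j}(Y_{I\setminus W_j})(s)\rfloor+G_s.$$
This law depends on neither $r|_I$ nor a choice of policy.

Fix $r$ and its optimal policy. For a given layering, $Y=\lfloor V_r|_I\rfloor$ exactly when every $G_s$ equals the integer in (13), with $W=W_{\ell(s)}$. Since $1-e^{-\theta}\ge\theta e^{-\theta/2}$, the event for $s$ has probability at least
$$\theta_s\exp\big(-\theta_s[h^{W_{\ell(s)}}(s)+5/2]\big)\ge\frac{e^{-5/2}}M\,q_{\ell(s)}e^{-t_s(\ell)/M}.$$
Average over the $M^N$ layerings and apply Lemma 3:
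$$\Pr\big[Y=\lfloor V_r|_I\rfloor\big]\ge(e^{9/2}M^2)^{-N}\det L\ge\Lambda^{-N}\det L.$$
The left side is the density of $Y+U$ at $V_r|_I$. Comparison with (12) proves Theorem 2. $\square$

## B PROOFS OF THE RECOVERY BOUNDS

### B.1 THE SMALL-BALL BOUND

Normalize $\|\xi\|_1=1$. Let $I$ be its support and $N=|I|\le2k$. Some entry of $\xi$ has magnitude at least $1/N$. Integrating the corresponding coordinate of $U$ in (6) gives
$$\Pr[|\xi V_r|\le\eta]\le2N\Lambda^N\eta\le4k\Lambda^{2k}\eta.$$

For the other term of $B$, fix $r$ and the matrix $L$ of its first optimal policy. Put $y=\xi_IL^{-1}$ and $w=\mathbf1^\top L^{-1}>0$. Let $g=g(r)$ be the first index maximizing $|y_g|/w_g$. Call the maximum $\theta$, and let $\sigma$ be the sign of $y_g$. Then
$$1=\|yL\|_1\le2\|y\|_1\le2\theta NH.$$

For $t>0$, put $D=V_r-V_{r-te_g}$. Monotonicity and (1) give $D\ge te_g$. Comparison at the optimal policy for $r$ gives $D\le te_g+\gamma P^\pi D$, so $LD_I\le te_g$ by (11). The row $\theta w-\sigma y$ is nonnegative and vanishes at $g$. Hence $(\theta w-\sigma y)LD_I\le0$, which implies
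$$|\xi D|\ge\theta\,\mathbf1^\top D_I\ge\frac t{2NH}.$$
The set $\{r:|\xi V_r|\le\eta,\ g(r)=g\}$ therefore meets each line parallel to $e_g$ in a set of diameter at most $4NH\eta$. Summing over $g$ bounds the probability by $4N^2H\eta\le16k^2H\eta$. This proves Corollary 1. $\square$

### B.2 ALL SPARSE DIRECTIONS AT ONCE

Set $\eta=(9B)^{-1}\big[\alpha/\binom n{2k}\big]^{2/m}$. For a set $I$ of $2k$ states, consider
$$\Pi_I=\{\xi\in\mathbb R^I:|\xi V_{r_i}|_I|\le\eta\text{ for all }i\}.$$
By Corollary 1, $V_r|_I$ lies in any fixed proper subspace with probability zero. Thus any $2k$ of these independent vectors almost surely span $\mathbb R^I$, and $\Pi_I$ is a bounded polytope.

If $\Pi_I$ contains a vector of $\ell_1$ norm greater than one, it has such a vertex. Each vertex solves $2k$ equations $\xi V_{r_i}|_I=\pm\eta$. There are $\binom m{2k}2^{2k}\le3^m$ choices of tasks and signs. Conditional on the chosen tasks, the solution is fixed. If its norm exceeds one, each other constraint holds independently with probability at most $B\eta$.

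The probability that some $\Pi_I$ leaves the unit $\ell_1$ ball is therefore at most
$$\binom n{2k}3^m(B\eta)^{m-2k}\le\binom n{2k}(9B\eta)^{m/2}=\alpha.$$
Outside this event, every row $\xi$ with at most $2k$ nonzero entries obeys
$$\|\xi\|_1\le\eta^{-1}\max_i|\xi V_{r_i}|. \tag{16}$$

Since $\|\widetilde V_i-V_{r_i}\|_\infty\le\varepsilon$, every probability row $p$ satisfies
$$\Big|\operatorname{res}_{sa}(p)-\max_i|(p-P_{sa})V_{r_i}|\Big|\le2\varepsilon. \tag{17}$$
The true row has residual at most $2\varepsilon$, so $\max_i|(\widehat P_{sa}-P_{sa})V_{r_i}|\le4\varepsilon$. Equation (16) gives (9). The final claim of Theorem 3 follows from $\binom n{2k}\le(en/2k)^{2k}$ and $36e<100$. $\square$

### B.3 STRUCTURED CLASSES

Values lie in $[0,H]$. By (17), the member of $\mathcal P$ near $P$ has residual at most $5\varepsilon/2$. Applying (17) to the minimizer gives
$$|(\widehat P_{sa}-P_{sa})V_{r_i}|\le5\varepsilon\qquad\text{for all }s,a,i. \tag{18}$$

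Fix $P'\in\mathcal P$, and define its exceptional set $X'$ as in Theorem 4. Choose $x_1\in X'$ and a row $\xi_1$ of $P'-P$ with $|\xi_1(x_1)|>\tau$. Remove the support of $\xi_1$ from $X'$ and repeat. This yields $d\ge|X'|/(2k)$ pairs $(x_j,\xi_j)$, with $\xi_i(x_j)=0$ whenever $i<j$. The union $I$ of the supports has at most $2kd$ states.

Apply Theorem 2 to $I$ and condition on $Y$. Integrating $U_{x_d},U_{x_{d-1}},\dots,U_{x_1}$ in that order gives
$$\Pr\big[|\xi_jV_r|\le5\varepsilon\text{ for all }j\big]\le\Lambda^{2kd}(10\varepsilon/\tau)^d=\theta^{-d}.$$
Thus $P'$ satisfies (18) with probability at most $\theta^{-m|X'|/(2k)}$. This is below $\alpha/|\mathcal P|$ whenever $X'$ violates (10). A union bound proves Theorem 4. $\square$

## C LOWER BOUNDS FOR SMALL LIBRARIES

A *root* is a state that no transition enters. Changing its row changes no other critic entry. States without an assigned role are absorbing.

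### C.1 COUNTING TRANSCRIPTS

Take a root $o$ and an absorbing state $z$, and send the other $n-2$ states to $z$. If the root row $p$ is supported on those $n-2$ states, then
$$Q_r(o)=pr+\gamma Hr(z),\qquad Q_r(s)=Hr(z)\quad(s\ne o).$$

Form $k$ disjoint groups of $b=\lfloor(n-2)/k\rfloor\ge n/(3k)$ states. A word in $\{1,\dots,b\}^k$ selects one state per group and defines a uniform root row. A Hamming ball of radius $k/2$ has at most $2^kb^{k/2}$ words. Greedy packing therefore gives at least $(b/4)^{k/2}$ rows at pairwise $\ell_1$ distance greater than one.

Suppose (3) holds with $\Gamma$, and take $\varepsilon=1/(2\Gamma)$. Let the noise round $pr$ to the nearest multiple of $1/\Gamma$. For each private seed there are at most $(\Gamma+2)^m\le(3\Gamma)^m$ transcripts. Each yields error at most $1/2$ for at most one packed row. Hence $(3\Gamma)^m\ge\frac34(b/4)^{k/2}$, which proves part 2 of Theorem 1. $\square$

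For the sharpness of (10), take $d$ roots. Each moves deterministically to one of its own $b=\lceil2(2+1/\varepsilon)^m\rceil$ states, all of which lead to $z$. Then $\log|\mathcal P|=d\log b$. Round each root measurement to a multiple of $2\varepsilon$. Under the uniform prior, each root's successor is misidentified with probability at least $1/2$. At $\tau=1/4$, every library and decoder therefore has
$$\mathbb E|X|\ge d/2=\Omega\Big(\frac{\log|\mathcal P|}{m\log(2+1/\varepsilon)}\Big).$$
This matches the order of (10) when $\varepsilon\le(40\Lambda^2)^{-2}$.

### C.2 DETERMINISTIC LIBRARIES

Fix $r_1,\dots,r_m$, a root, and $4(m+1)$ other states. On those states, take a vertex $\xi$ of
$$\{\xi:\|\xi\|_\infty\le1,\ \xi\mathbf1=0,\ \xi r_i=0\text{ for all }i\}.$$
At most $m+1$ entries lie in $(-1,1)$. Since $\xi\mathbf1=0$, at least $m+1$ entries equal $1$ and at least $m+1$ equal $-1$. Call these states *heavy*.

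Normalize the positive and negative parts of $\xi$ to probability rows $\nu_+$ and $\nu_-$. They have disjoint supports and satisfy $\nu_+r_i=\nu_-r_i$. Each heavy state has mass at least $1/(2m+2)\ge1/H$.

For $\nu\in\{\nu_+,\nu_-\}$, arrange its heavy states in a directed path. Attach each remaining support state as a leaf to a different heavy state. Let $w(x)$ be the $\nu$-mass of the subtree at $x$. From $x$, move to each child $x'$ with probability
$$\frac{(1-\gamma)w(x')}{\gamma\nu(x)},$$
and otherwise stay. These probabilities sum to at most one exactly when $(1-\gamma)w(x)\le\nu(x)$. This holds at heavy states and at leaves. Each row has at most three successors.

Let $x_0$ be the start of the path. In the equation $\nu=(1-\gamma)e_{x_0}+\gamma\nu P$, state $x$ receives $(1-\gamma)w(x)$ from its parent or from the initial term. It receives $\nu(x)-(1-\gamma)w(x)$ from itself. The equation thus holds, and $V_r(x_0)=H\nu r$.

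The starts of the two paths have equal values for all $m$ rewards. Sending the root to one or the other gives identical exact critics and rows at distance two. For $\Gamma H\delta<1$, no decoder satisfies (3) on both kernels. This proves part 3. $\square$

### C.3 THE LOGARITHMIC HORIZON LOSS

Put $K=20m$ and fix an integer $R\ge K$. Define
$$N=4R^2(2R+1),\qquad T=3R^4,\qquad\theta=\frac1{8(N+1)},\qquad w_j=\frac{4KR}\theta(8T)^j\quad(0\le j\le N).$$
Assume for now that $H\ge7w_N$. The construction has $2K+6$ roles:
$$o,\quad x_1,x_2,\quad g_+,g_-,\quad y^*,\quad y_1,\dots,y_K,\quad z_1,\dots,z_K.$$
Assign them to distinct states uniformly at random, and draw an independent $\omega$ uniformly from $[0,1]$. Duplicate actions to obtain a common action count. Fix any reward $r\in[0,1]^S$.

**Reference states.** Each $z_j$ is absorbing. State $y^*$ can move to any $z_j$. State $y_j$ moves to $z_j$ with probability $1/(K-j+1)$ and otherwise to $y_{j+1}$. Thus $V_r(y^*)$ is within one of $H\max_jr(z_j)$, and $V_r(y_1)$ is within $K$ of $H$ times the average of the $r(z_j)$. Put
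$$\bar V=V_r-V_r(y_1)\mathbf1,\qquad\bar r=r-H^{-1}V_r(y_1)\mathbf1,\qquad D=\bar V(y^*)/H.$$
Then $\bar V$ is the optimal value for $\bar r$, $\bar V(y_1)=0$, and $-1/R\le D\le1$.

By exchangeability, with probability at least $1-4/K$, both $r(x_1)$ and $r(x_2)$ lie between the smallest and largest reference rewards. Work on this event. The range of $K$ numbers is at most $K$ times their maximum minus their average. Since $H\ge R(K+2)$,
$$|\bar r(x_i)|\le K(D+1/R),\qquad i=1,2. \tag{19}$$

**Recording the reward difference.** List the $N$ pairs
$$u\in\{-1,-1+1/R,\dots,1\},\qquad v\in\{-2+(i+\omega)/R^2:0\le i<4R^2\}$$
as $(u_j,v_j)$, $1\le j\le N$, with $v_j$ nondecreasing. Define
$$\lambda_j=\frac{(1+u_j)\bar r(x_1)+(1-u_j)\bar r(x_2)}{4K}-\Big(\frac{u_j^2}2+v_j\Big)D.$$
Write $3w_ND+w_j\lambda_j=c_1\bar r(x_1)+c_2\bar r(x_2)+c_3D$. The coefficients depend on $j$ but not on $r$. They are nonnegative and sum to at most $6w_N\le H-1$.

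At both $x_1$ and $x_2$, action $j$ has probabilities
$$p(x_i)=\frac{c_i}{\gamma(1+c_1+c_2)},\qquad p(y^*)=\frac{c_3}{\gamma H(1+c_1+c_2)},$$
with the remaining mass on $y_1$. The bound $c_1+c_2+c_3\le H-1$ makes this a probability row.

The two states share a continuation value $F$. Its Bellman equation is
$$\max_j\frac{c_1\bar r(x_1)+c_2\bar r(x_2)+c_3D-F}{1+c_1+c_2}=0.$$
Therefore
$$\bar V(x_i)=\bar r(x_i)+3w_ND+\max_jw_j\lambda_j. \tag{20}$$

**Reading the record.** Let $\varphi$ vanish outside $[3w_N,7w_N]$ and equal $w_0u_j$ on the window
$$3w_N+[w_j/(2T),\,2w_j],\qquad1\le j\le N.$$
Interpolate linearly across the $N+1$ gaps, so that $\varphi$ is continuous. Each gap has length at least $2w_0$, so every slope has magnitude at most one. Hence
$$\varphi(x)=\sum_l\sigma_l(x-b_l)_+,\qquad\sum_l|\sigma_l|\le2(N+1),\qquad0\le b_l\le7w_N.$$
Put $\psi_\pm(x,D)=\sum_l(\pm\sigma_l)_+(x-b_lD)_+$. Compact support gives $\sum_l\sigma_l(x-b_l)\equiv0$. It follows that
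$$\psi_+(x,D)-\psi_-(x,D)=|D|\,\varphi(x/D),$$
with value zero at $D=0$.

Each $\psi_\pm$ is a maximum of $O(N)$ linear forms $\mu x-\nu D$, with $0\le\mu\le2(N+1)$ and $0\le\nu\le C:=14(N+1)w_N$. For each form, give $g_\pm$ an action with
$$p(x_1)=\theta\mu/\gamma,\qquad p(y^*)=\theta(C-\nu)/(\gamma H),$$
and the remaining mass on $y_1$. Both displayed probabilities are at most $1/2$. Then
$$\bar V(g_\pm)=\bar r(g_\pm)+\theta CD+\theta\psi_\pm(\bar V(x_1),D).$$

Define $f=V_r(x_1)-V_r(x_2)-[V_r(g_+)-V_r(g_-)]/R$. Since $\theta/R=4K/w_0$,
$$f=\bar r(x_1)-\bar r(x_2)-\frac{4K|D|}{w_0}\varphi\Big(\frac{\bar V(x_1)}D\Big)-\frac{r(g_+)-r(g_-)}R. \tag{21}$$

**Cancellation.** We claim that, for the fixed reward $r$,
$$\Pr\big[|f|>9K/R\big]\le5/K. \tag{22}$$
If $D<1/R$, then (19), (21), and $|\varphi|\le w_0$ give $|f|\le9K/R$.

Suppose $D\ge1/R$, and put
$$X=\frac{\bar r(x_1)-\bar r(x_2)}{4KD},\qquad E=\frac{\bar r(x_1)+\bar r(x_2)}{4KD}+\frac{X^2}2.$$
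By (19), $|X|\le1$ and $-1\le E\le3/2$. Completing the square gives
$$\lambda_j/D=E-v_j-(X-u_j)^2/2\le7/2.$$
Some grid pair has $v\in[E-2/R^2,E-1/R^2)$ and $|X-u|\le1/(2R)$. Its form $\lambda_j$ is positive. Let $j^*$ be the last index with $\lambda_{j^*}>0$. The ordering gives $v_{j^*}\ge E-2/R^2$, and so
$$|X-u_{j^*}|\le2/R,\qquad0<\lambda_{j^*}/D\le1. \tag{23}$$

The quantities $X,E,D$ do not depend on $\omega$. For each $u$, the numbers $\lambda_j/D$ lie on a uniformly shifted grid of spacing $R^{-2}$. The probability that any of them lies in $(0,1/T]$ is at most $(2R+1)R^2/T\le1/K$. Exclude this event.

Later indices now have $\lambda_j\le0$, while earlier ones have $w_j\lambda_j/D\le\frac72w_{j^*-1}\le w_{j^*}$. Hence
$$w_{j^*}/T\le\max_jw_j\lambda_j/D\le w_{j^*}.$$
Also $|\bar r(x_1)/D|\le2K\le w_1/(2T)$. By (20), $\bar V(x_1)/D$ lies in window $j^*$, where $\varphi=w_0u_{j^*}$. Equations (21) and (23) give
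$$|f|\le4KD|X-u_{j^*}|+1/R\le9K/R.$$
The two excluded events have total probability at most $5/K$, proving (22).

**Two indistinguishable models.** An independent fair bit selects the root row
$$p_0=\frac{Re_{x_1}+e_{g_-}}{R+1}\qquad\text{or}\qquad p_1=\frac{Re_{x_2}+e_{g_+}}{R+1}.$$
Both kernels are $4$-branching, and $\|p_0-p_1\|_1=2$. Their critics differ only at the root, by at most $|f|$.

Take $H\delta=9K/R$. Model zero returns exact tables. Model one returns the table of model zero whenever (2) permits it, and its exact table otherwise.

Any library is independent of the role assignment, $\omega$, and the bit. By (22), all $m$ replies agree between the models with probability at least $1-5m/K=3/4$. On that event, an estimate can have error below one for at most one bit. If $\Gamma H\delta<1$, the success probability averaged over this prior is at most $5/8$. Some fixed instance then violates (3). Therefore
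$$\Gamma_m^{\rm rand}\ge\frac R{9K}=\frac R{180m}. \tag{24}$$

For $R\ge K$, we have $\log(7w_N)=O(R^3\log R)\le C_0R^4$ with an absolute $C_0$. Choose $R=\lfloor(C_0^{-1}\log H)^{1/4}\rfloor$. If $R\ge K$, then $H\ge7w_N$, and (24) proves part 4 with $c=C_0^{-1/4}/360$. If $R<K$, that claimed bound is below one and holds by the definition of $\Gamma_m^{\rm rand}$. This completes the proof of Theorem 1. $\square$
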